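# The Value of Low-fidelity Information in Multi-fidelity Bayesian Optimization with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regret can be saved with a given amount of information from a simulator? We answer this question in the model of Song, Chen and Yue, where the fidelities are jointly Gaussian and only target queries earn reward. We assume a finite domain, a known prior, noise variance at most one, and a target with expected supremum norm at most one. Fix a baseline set of fidelities containing the target, and a budget worth $T$ target queries. We prove that a policy gathering at most $\gamma\ge1$ nats from the remaining fidelities improves on the optimal Bayesian regret of the baseline by $O(\gamma^{3/5}T^{4/5})$. The constant is independent of the kernels, the costs and the size of the domain. For $\log^7T\le\gamma\le T^{1/3}$, we attain this bound up to a factor $O(\log^{7/2}T)$ with three fidelities, two of which form the baseline.

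## 1 Introduction

A simulator earns no reward, so a policy that pays for one is betting that information can be converted into reward later. Song et al. (2018) make this explicit. Their algorithm MF-MI-Greedy buys low-fidelity information as long as its price stays below a threshold $\alpha$ per nat. With budget $\Lambda$, their regret bound is $C_1\sqrt{\Lambda\gamma_m}+C_2\alpha\gamma_{\mathcal L}$, where $\gamma_m$ and $\gamma_{\mathcal L}$ are the information gathered at the target and at the lower fidelities. They suggest $\alpha=o(\sqrt\Lambda)$.

This bound records what $\gamma_{\mathcal L}$ nats cost. It does not say what they could gain in the hands of the best policy, and this is what limits any improvement of the framework.

Without Gaussianity there is no useful limit. If one uniformly random point among $T^2$ has payoff one and the rest have payoff zero, then $2\log T$ nats raise the attainable reward from at most one to about $T$. We show that Gaussian priors behave very differently. Under the assumptions of §3, our contributions are the following.

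- We give a procedure that removes any set of auxiliary fidelities from a policy. It replaces $\gamma\ge1$ nats by $O(\gamma^3/\epsilon^4)$ additional target queries, and loses at most $\epsilon$ in expectation on each original target query (§4).
- We deduce a lower bound on the regret of every policy: $\gamma$ nats save $O(\gamma^{3/5}T^{4/5})$ (§5).
- We construct instances, with one auxiliary fidelity in the baseline, on which both exponents are attained (§6). It follows that, in the worst case over baselines, a fidelity becomes dispensable at a price of about $T^{2/3}$ per nat, well above $\sqrt T$.

## 2 Background and Related Work

### 2.1 Background on Gaussian Processes

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $C,c$ for positive universal constants.

Let $g\sim\mathcal N(\nu,\Sigma)$ have precision $J=\Sigma^{-1}$. A *measurement* $a$ returns $\langle a,g\rangle$ plus standard normal noise. It carries $\frac12\log(1+a^\top\Sigma a)$ nats, and the posterior update is

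$$J\to J+aa^\top,\qquad \nu\to\nu+\xi w,\qquad \Sigma\to\Sigma-ww^\top,\qquad w=\frac{\Sigma a}{\sqrt{1+a^\top\Sigma a}},\tag{1}$$

where $\xi\sim\mathcal N(0,1)$ is the standardized observation. If $J_1\preceq J_2$, adding $aa^\top$ to both lowers $\log\det J_2-\log\det J_1$ by

$$\log\frac{1+a^\top J_1^{-1}a}{1+a^\top J_2^{-1}a}\ \ge\ \frac{a^\top(J_1^{-1}-J_2^{-1})a}{1+a^\top J_1^{-1}a}\ \ge\ 0.\tag{2}$$

We also use Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3). Let $(Y_\phi)$ be a centered process on a finite subset of $\mathbb R^d$, with $\mathbb E e^{t(Y_\phi-Y_{\phi'})}\le e^{t^2K^2|\phi-\phi'|^2/2}$ for all $t,\phi,\phi'$. Then, for standard Gaussian $g$,

$$\mathbb E\max_\phi Y_\phi\le CK\,\mathbb E\max_\phi\langle\phi,g\rangle.\tag{3}$$

### 2.2 Auxiliary Information in Sequential Optimization

**Multi-fidelity optimization.** Regret bounds in terms of information gain go back to Srinivas et al. (2010). Multi-fidelity and transfer versions were proved for particular algorithms by Kandasamy et al. (2016, 2017), Song et al. (2018), Lin et al. (2025) and Lu et al. (2026). Mikkola et al. (2023) control the harm done by an unreliable source. Fiegel et al. (2020) prove lower bounds on simple regret under assumptions linking cost to bias. We know of no earlier bound on the cumulative regret that a fidelity can save which covers all Gaussian dependencies and all policies.

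**Information and regret.** Russo and Van Roy (2016) and Shufaro et al. (2025) relate regret to information about the optimal action. Our question concerns the difference between two optimal regrets, neither of which need be known.

**Function values and general measurements.** The comparison of function values with arbitrary linear functionals is classical for approximation (Novak and Woźniakowski, 2010; Krieg and Ullrich, 2026). For approximation under a Gaussian prior, adaptivity does not essentially help. Here the auxiliary observations steer arbitrarily many other queries, and that interaction determines the exponents.

**Borrowed techniques.** We choose queries by residual correlation, as in matching pursuit (Mallat and Zhang, 1993), and produce answers by a garbling in the sense of Blackwell (1953). Lemma 7 is a covariance form of the direct rotation of Davis and Kahan (1970). Our example uses the threshold search of Weitzman (1979), analyzed by an amortization in the style of Kleinberg et al. (2016).

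## 3 Problem Statement

**Fidelities.** The functions $f_1,\dots,f_m$ on a finite set $\mathcal X$ are jointly Gaussian with known law. Querying $f_\ell$ at $x$ costs $\lambda_\ell>0$ and returns $f_\ell(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The target is $f_m$. We assume throughout that

$$0<\sigma\le1,\qquad \mathbb E\max_x|f_m(x)|\le1.\tag{4}$$

**Policy and regret.** A policy $\pi$ queries adaptively, with total cost at most $\Lambda$. Put $T=\Lambda/\lambda_m\ge1$. Following Song et al. (2018), its regret is

$$R(\pi,\Lambda)=T\max_xf_m(x)-\sum_{\text{target queries }x}f_m(x).$$

The sum is the *reward*. Differences of expected regrets are differences of expected rewards.

**Baseline.** Fix $\mathcal B\subseteq[m]$ with $m\in\mathcal B$. Let $R^*_{\mathcal B}(\Lambda)$ be the infimum of the expected regret over policies that query only fidelities in $\mathcal B$. Queries to the other fidelities are called *outside queries*.

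**Information.** The outside information gathered in a run of $\pi$ is

$$\gamma_\pi=\sum_{\text{outside queries }t}\mathbb I\big(y_t;(f_\ell)_{\ell\in\mathcal B}\mid\text{history before }t\big),$$

evaluated at the realized history.

**Remarks.** For $\mathcal B=\{m\}$, the chain rule shows that $\gamma_\pi$ is the quantity $\gamma_{\mathcal L}$ of Song et al. (2018), and $R^*_{\mathcal B}$ is the optimal single-fidelity regret. A larger baseline measures the benefit of adding a simulator to those already available.

## 4 The Replacement Framework

We turn an arbitrary policy $\pi$ into a baseline policy, which runs $\pi$ on manufactured answers.

Write the baseline functions as an injective affine function of a standard Gaussian vector $g$. In particular, $f_m(x)=\mu(x)+\langle\phi_x,g\rangle$. Let $\mathcal F=\{0\}\cup\{\phi_x:x\in\mathcal X\}$.

Given $g$ and the history, any observation is Gaussian with positive variance and with mean affine in $g$. Every query of $\pi$ therefore acts on its posterior for $g$ as a measurement $a_t$, determined by the history. For a baseline query, $a_t$ depends only on the query.

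We maintain three Gaussian states, all initially standard.

- The *real* state $(\nu,\Sigma,J)$ is the posterior given the queries actually made.
- The *simulated* state $(\tilde\nu,\tilde\Sigma,\tilde J)$ is the posterior that $\pi$ computes from its answers.
- The *intermediate* state $(\hat\nu,\hat\Sigma,\hat J)$ receives every real measurement and some invented ones.

A matrix $S\succeq0$, initially zero, records the precision still owed to $\pi$. Fix $\eta\in(0,1]$ and an independent standard Gaussian vector $g'$. Call a vector $e$ *flat* if

$$\langle\psi,e\rangle^2\le\eta(\eta+|\psi|^2)\qquad\text{for all }\psi\in\mathcal F-\mathcal F.\tag{5}$$

Below, each $\zeta$ is a fresh standard normal variable.

> **Algorithm 1 (Replace).** For the $t$-th query of $\pi$:
>
> 1. If it is a baseline query, call Batch on it. Otherwise add $a_ta_t^\top$ to $S$.
> 2. While $S\not\preceq\eta\hat J$, let $\kappa>\eta$ be the top eigenvalue of $\hat\Sigma^{1/2}S\hat\Sigma^{1/2}$, with unit eigenvector $o$. Put $e=\hat\Sigma^{1/2}o$ and $s=\sqrt\kappa\,\hat J^{1/2}o$.
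>    - *Invent.* If $e$ is flat, move $(\eta/\kappa)ss^\top$ from $S$ to $\hat J$, add $\sqrt{\eta/(1+\eta)}\,\zeta e$ to $\hat\nu$, and call Batch on the empty list.
>    - *Buy.* Otherwise take $\phi,\phi'\in\mathcal F$ whose difference violates (5). Update $S$ as in Lemma 8. Call Batch on the target queries with features $\phi,\phi'$, omitting a zero feature.
> 3. Give $\pi$ the answer whose standardized value is (6) below.

> **Algorithm 2 (Batch).** Given a list of queries:
>
> 1. While executing the list would leave $\phi_x^\top(\Sigma-\hat\Sigma)\phi_x>\eta^2$ for some $x$, append a target query at that $x$.
> 2. Execute the list and add its precision to both $J$ and $\hat J$. Update $\nu$ by Bayes' rule and $\hat\nu$ as in Lemma 7.

**Repayment phase.** Step 2 rests on a dichotomy. A flat direction hardly affects the payoff, so information about it can be invented. A direction that is not flat is visible to a pair of target queries, so information about it can be bought. Later observations may make an invented measurement relevant to the payoff, and the queries appended by Batch repair this.

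**Answering phase.** Let $\tilde w_t$ be the vector in (1) for the simulated state. With all states taken at the end of the indicated step, put

$$X_t=\frac{\hat\nu_t+\sqrt\eta\,g'}{\sqrt{1+\eta}},\qquad H_t=\tilde\Sigma_{t-1}-\frac{\hat\Sigma_t}{1+\eta}.$$

Writing $H_t^+$ for the pseudoinverse, the standardized answer is

$$\xi_t=\tilde w_t^\top H_t^+(X_t-\tilde\nu_{t-1})+\big(1-\tilde w_t^\top H_t^+\tilde w_t\big)^{1/2}\zeta.\tag{6}$$

## 5 Theoretical Analysis

We first state the guarantee for Replace and then its consequences for regret. Proofs are in the Appendix.

### 5.1 Cost of Replacement

**Proposition 1.** *Assume (4), and let $\gamma_\pi\le\gamma$ almost surely, where $\gamma\ge1$. When Replace is run without a budget limit:*

1. *The simulated transcript of $\pi$ has the law of a genuine run.*
2. *Replace makes the baseline queries of $\pi$, no outside queries, and at most $22\gamma_\pi/\eta^2$ additional target queries.*
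3. *For each $j$, the expected reward of the $j$-th target query of $\pi$ (zero if there is none) changes by at most $C\sqrt{\gamma\eta}$.*

Taking $\eta$ of order $\epsilon^2/\gamma$ gives the overhead $O(\gamma^3/\epsilon^4)$ for $\epsilon\le1$. It does not depend on how many queries of either kind $\pi$ makes.

### 5.2 Regret Analysis

**Theorem 2.** *Assume (4). For every baseline $\mathcal B$, every $\gamma\ge1$, and every policy with $\gamma_\pi\le\gamma$ almost surely,*

$$\mathbb E R(\pi,\Lambda)\ \ge\ R^*_{\mathcal B}(\Lambda)-C\gamma^{3/5}T^{4/5}.$$

With $\mathcal B=\{m\}$, this covers MF-MI-Greedy under any threshold and any subroutine. For example, if the optimal single-fidelity regret is at least $cT$, then halving it requires an allowance of $\Omega(T^{1/3})$ low-fidelity nats, however cheap they are.

**Theorem 3.** *Let $T$ be a sufficiently large integer and $\log^7T\le\gamma\le T^{1/3}$. There is a centered instance satisfying (4), with $m=3$, $\sigma=1$, $\lambda_3=1$ and $\Lambda=T$, for which the following holds with $\mathcal B=\{2,3\}$. Some policy has $\gamma_\pi\le\gamma$ always, and*

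$$\mathbb E R(\pi,\Lambda)\ \le\ R^*_{\mathcal B}(\Lambda)-\frac{c\,\gamma^{3/5}T^{4/5}}{\log^{7/2}T}.$$

Thus polylogarithmically many nats can be worth $T^{4/5-o(1)}$, and $T^{1/3}$ nats can be worth $T^{1-o(1)}$.

The results also calibrate rules that reject information by its price. Say that the outside fidelities have *price at least $\alpha$* if, after every history, a query to an outside fidelity $\ell$ contributes at most $\lambda_\ell/(\alpha\lambda_m)$ to $\gamma_\pi$.

**Corollary 4.** *Assume (4). If the outside fidelities have price at least $\alpha\in[22,T]$, discarding them raises the optimal expected regret by at most*

$$CT\,\big(T^{2/3}/\alpha\big)^{3/4}.$$

*Conversely, for every large integer $T$, there is an instance satisfying (4), with $m=3$ and $\mathcal B=\{2,3\}$, in which the price is at least $T^{2/3}/\log^4T$ and the increase is at least $cT/\log^{7/2}T$.*

A cut-off near $\sqrt T$ per nat can therefore reject a source whose net benefit is almost linear in the budget.

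## 6 A Worst-case Example

The example forces a policy to make many small decisions, one after another. The outside fidelity gives a faint hint about each.

### 6.1 Setup

Let $h=\log T$ and $\rho=3\sqrt h$. For a standard normal $u$, put $p=\mathbb P(u>\rho)$ and $e_\rho=\mathbb E(u-\rho)_+$. Set

$$L=\lceil(T^2/\gamma)^{1/5}\rceil,\qquad q=\gamma/L,\qquad b=\lceil200h\rceil,\qquad n=2Lb,$$

$$\beta=\frac1{6n\sqrt h},\qquad r=\frac\beta{h^2},\qquad \bar N=\frac{2n}p+\frac{n\rho}{e_\rho}.$$

We have $q\le1$. The Gaussian tail estimates $p\asymp T^{-9/2}/\rho$ and $e_\rho\asymp p/\rho$ give $Tn\le\bar N\le T^6$ for large $T$.

Consider a tree with $2L$ stages. A stage starts at a *fork* $v$, where one chooses a sign $y$ and enters the *branch* $(v,y)$. It continues with $b$ successive choices among $T^6$ children, called *gates*. The last gate of a stage is the next fork. The gates within $b$ levels below a branch form its *block*.

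Each gate $w$ carries a variable $u_w$, and each fork $v$ in the first $L$ stages carries a variable $\theta_v$. All are independent standard normal. A leaf $x$ with gates $w_1,\dots,w_n$, forks $v_j$ and signs $y_j$ has value

$$f(x)=\beta\sum_{i=1}^nu_{w_i}+r\sum_{j=1}^Ly_j\theta_{v_j}.$$

The domain consists of the pairs $(x,i)$ with $i\in[n]$, and

$$f_3(x,i)=f(x),\qquad f_2(x,i)=T\,u_{w_i},\qquad f_1(x,i)=\sqrt{q/T}\;\theta_{v_{\min(i,L)}}.$$

The noise has variance one. The costs are $\lambda_3=1$ and $\lambda_2=T/\bar N$, and $\lambda_1$ is chosen later.

There are at most $(2T^6)^n$ leaves, each of variance at most $2\beta^2n$. Hence $\mathbb E\max|f|\le6\beta n\sqrt h=1$, and (4) holds.

### 6.2 Compared Policies

Put $k^*=T-\lambda_2n/p\ge T/2$ and $V=k^*\beta n(\rho+e_\rho/p)$. This is roughly the reward obtained by descending through gates that exceed $\rho$ and then repeatedly querying the resulting leaf.

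**Lemma 5.** *Some policy with $\gamma_\pi\le\gamma$ has expected reward at least*

$$V+\tfrac12TrL\sqrt{q/\pi}-LT\lambda_1-2.$$

**Lemma 6.** *For large $T$, every policy using only $f_2$ and $f_3$ has expected reward at most*

$$V+CT/\sqrt n+T^2r^3.$$

Ignoring logarithms, $r\approx1/L$. The hints are then worth $T\sqrt{\gamma/L}$, while learning the signs from target queries has net value at most $T^2/L^3$. Our choice of $L$ balances the two. The gates prevent a baseline policy from testing many signs at once, since it would have to find good gates along several long paths and then discard all but one.

## 7 Conclusion

Under (4), and in the worst case over instances and baselines, $\gamma$ nats of auxiliary information are worth $\gamma^{3/5}T^{4/5}$ in cumulative regret, up to logarithms, for $\log^7T\le\gamma\le T^{1/3}$. The limit in Theorem 2 holds for every baseline. The matching instances depend on $T$, have exponentially large domains, and use an auxiliary fidelity in the baseline. We have not determined whether the same exponents are attained when the baseline is the target alone.

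## A Proofs for §5

Write $\|v\|_{\mathcal X}=\max_x|\langle\phi_x,v\rangle|$. By (4) and the symmetry of $g$, we have $\mathbb E\|g\|_{\mathcal X}\le1$. In particular, $|\phi_x|^2\le\pi/2<2$. Define

$$D=\Sigma-\hat\Sigma,\qquad \Phi=\log\det(\hat J+S)-\log\det\hat J,\qquad \Psi=\log\det\hat J-\log\det J.$$

Throughout the run $I\preceq J\preceq\hat J$ and $S\succeq0$. Hence $0\preceq D\preceq I$ and $\Phi,\Psi\ge0$.

### A.1 Two Lemmas

**Lemma 7.** *Suppose a fixed list of measurements changes $\hat\Sigma,D$ to $\hat\Sigma_+,D_+$ and lowers $\Psi$ by $\Delta$. There are vectors $w_i,\hat w_i$, determined by the covariances and the list, and independent standard normals $Z_i$, computed from the observations, such that:*

- *$\nu$ moves by $\sum_iZ_iw_i$;*
- *$\sum_i\hat w_i\hat w_i^\top=\hat\Sigma-\hat\Sigma_+$;*
- *the matrix $E=\sum_i(w_i-\hat w_i)(w_i-\hat w_i)^\top$ satisfies $E\preceq2\Delta(D+D_+)$ and $\operatorname{tr}E\le4\Delta$.*

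Batch adds $\sum_iZ_i\hat w_i$ to $\hat\nu$.

*Proof.* Let $F$ have the measurements as rows, and let $\mathbf y$ be their outcomes. Choose a basis $(c_i)$ that is orthonormal for $I+F\Sigma F^\top$ and orthogonal for $I+F\hat\Sigma F^\top$. Write its squared norms in the latter form as $1-q_i\in(0,1]$. Then $\Delta=-\sum_i\log(1-q_i)\ge\sum_iq_i$. Put

$$Z_i=c_i^\top(\mathbf y-F\nu),\qquad z_i=F^\top c_i,\qquad w_i=\Sigma z_i,\qquad \hat w_i=\hat\Sigma z_i/\sqrt{1-q_i}.$$

Gaussian conditioning gives the first two claims, and also $\Sigma-\Sigma_+=\sum_iw_iw_i^\top$.

We have $z_i^\top Dz_j=q_i\mathbf 1_{i=j}$. If $q_i=0$, then $Dz_i=0$ and $w_i=\hat w_i$, so we omit such indices. For the others, put

$$e_i=Dz_i/\sqrt{q_i},\qquad e_i'=\sqrt{1-q_i}\,e_i-\sqrt{q_i}\,\hat w_i.$$

Bessel's inequality gives $\sum_ie_ie_i^\top\preceq D$. Since $w_i=\sqrt{1-q_i}\,\hat w_i+\sqrt{q_i}\,e_i$, the pair $(w_i,e_i')$ is a rotation of $(\hat w_i,e_i)$. Therefore

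$$D_+=D-\sum_ie_ie_i^\top+\sum_ie_i'e_i'^\top\succeq\sum_ie_i'e_i'^\top.$$

In particular, $|e_i|,|e_i'|\le1$. Finally,

$$w_i-\hat w_i=\frac{\sqrt{q_i}}{1+\sqrt{1-q_i}}\,(e_i+e_i').$$

Thus $E\preceq2\sum_iq_i(e_ie_i^\top+e_i'e_i'^\top)$, which gives both bounds. ∎

**Lemma 8.** *In a Buy step, $S$ can be replaced by some $S_+\succeq0$ so that the step does not decrease $\hat J+S$ and lowers $\Phi$ by at least $\eta^2/4$.*

*Proof.* Put $z=(\phi-\phi')/\sqrt2$. As $\sigma\le1$, the queries add at least $\phi\phi^\top+\phi'\phi'^\top\succeq zz^\top$ to $\hat J$. The violation of (5) says that

$$\langle z,e\rangle^2>\eta(\eta/2+|z|^2).\tag{7}$$

Let $P=(\hat J+S)^{-1}$ and $k=\kappa/(1+\kappa)\ge\eta/2$. From the definitions of $e$ and $s$,

$$ss^\top\preceq S,\qquad Ps=\frac{\sqrt\kappa}{1+\kappa}\,e,\qquad s^\top Ps=k,\qquad \hat\Sigma-P\succeq k\,ee^\top.$$

If $\kappa\ge1$, keep $S$. By (2) and (7), $\Phi$ falls by at least

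$$\frac{\langle z,e\rangle^2}{2(1+|z|^2)}\ge\frac{\eta^2}4.$$

If $\kappa<1$, put

$$\tau=\frac{s^\top Pz}{k+z^\top Pz},\qquad s'=\frac{s-\tau z}{\sqrt{1-\tau^2}},\qquad S_+=S-ss^\top+s's'^\top.$$

Cauchy–Schwarz gives $|\tau|\le1/2$. Since $s=\sqrt{1-\tau^2}\,s'+\tau z$, we have $ss^\top\preceq s's'^\top+zz^\top$. So $\hat J+S$ does not decrease.

By concavity of $\log\det$, replacing $S$ by $S_+$ lowers $\Phi$ by at least

$$k-s'^\top Ps'=\frac{(s^\top Pz)^2}{(1-\tau^2)(k+z^\top Pz)}\ \ge\ \frac{k\,\langle z,e\rangle^2}{2(k+|z|^2)}\ \ge\ \frac{\eta^2}4.$$

The last step uses (7) and $k\ge\eta/2$. By (2), the increase of $\hat J$ can only lower $\Phi$ further. ∎

### A.2 Proof of Proposition 1

**Counting queries.** After step 1, and throughout step 2, we have $\tilde J_t\preceq\hat J+S$. Indeed, each query of $\pi$ adds $a_ta_t^\top$ to the left side and at least as much to the right side. No other operation decreases the right side.

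Consequently, an outside query raises $\Phi$ by

$$\log\big(1+a_t^\top(\hat J+S)^{-1}a_t\big)\le\log\big(1+a_t^\top\tilde\Sigma_{t-1}a_t\big),$$

which is twice its information. Nothing else raises $\Phi$, so its total increase is at most $2\gamma_\pi$. By Lemma 8, there are at most $8\gamma_\pi/\eta^2$ Buy steps.

An Invent step lowers $\Phi$ and raises $\Psi$, each by $\log(1+\eta)\ge\eta/(1+\eta)$. Nothing else raises $\Psi$. Hence

$$\sum_{\text{Invent steps}}\frac\eta{1+\eta}\le2\gamma_\pi,\qquad \sum_{\text{batches}}\Delta\le2\gamma_\pi.\tag{8}$$

By (2), each query appended by Batch lowers $\Psi$ by at least $\eta^2/(\sigma^2+2)\ge\eta^2/3$. All loops therefore terminate, and the number of additional queries is at most $(16+6)\gamma_\pi/\eta^2$. This proves claim 2.

**The answers have the correct law.** We show by induction that $\xi_1,\dots,\xi_t$ are independent standard normals and that

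$$X_t\mid\xi_1,\dots,\xi_t\ \sim\ \mathcal N\Big(\tilde\nu_t,\ \tilde\Sigma_t-\frac{\hat\Sigma_t}{1+\eta}\Big).\tag{9}$$

We condition throughout on any internal randomness of $\pi$. The claim holds for $t=0$.

All matrices and query lists in step $t$ are determined by $\xi_1,\dots,\xi_{t-1}$. An Invent step subtracts $\frac\eta{1+\eta}ee^\top$ from $\hat\Sigma$. Together with Lemma 7, this shows that $\hat\nu_t-\hat\nu_{t-1}$ has law $\mathcal N(0,\hat\Sigma_{t-1}-\hat\Sigma_t)$, given everything Replace has seen or drawn before step $t$. Thus, given $\xi_1,\dots,\xi_{t-1}$, we have $X_t\sim\mathcal N(\tilde\nu_{t-1},H_t)$.

Step 2 ends with $\tilde J_t\preceq(1+\eta)\hat J_t$. Hence

$$H_t\succeq\tilde\Sigma_{t-1}-\tilde\Sigma_t=\tilde w_t\tilde w_t^\top.$$

So $\tilde w_t$ lies in the range of $H_t$, and $\tilde w_t^\top H_t^+\tilde w_t\le1$. Formula (6) then defines a standard normal variable, jointly Gaussian with $X_t$, whose covariance with $X_t$ is $\tilde w_t$. Conditioning on it gives (9). This proves claim 1.

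**The means stay close.** The process $U=\hat\nu-\nu$ is a sum of predictable vectors multiplied by fresh standard normals. Let $Q$ be the sum of the outer products of these vectors.

Every batch ends with $\max_x\phi_x^\top D\phi_x\le\eta^2$. By (5), an Invent step raises this maximum by at most $3\eta^2$, and it is followed by a batch. So every batch has $\psi^\top(D+D_+)\psi\le20\eta^2$ for $\psi\in\mathcal F-\mathcal F$. Combining Lemma 7, (5), (8) and $|e|\le1$, we obtain almost surely

$$\operatorname{tr}Q\le10\gamma,\qquad \psi^\top Q\psi\le82\,\gamma\eta\,(\eta+|\psi|^2)\quad\text{for }\psi\in\mathcal F-\mathcal F.$$

Let $\mathcal F_0$ be a maximal $\sqrt\eta$-separated subset of $\mathcal F$ containing $0$, and evaluate $U$ at any stopping time. By the Gaussian exponential martingale, the processes $\pm\langle\phi,U\rangle$ on $\mathcal F_0$ satisfy the hypothesis of (3) with $K^2=164\gamma\eta$. Every point of $\mathcal F$ is within $\sqrt\eta$ of $\mathcal F_0$, and $\mathbb E|U|^2\le10\gamma$. Therefore

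$$\mathbb E\|U\|_{\mathcal X}\le C\sqrt{\gamma\eta}\;\mathbb E\|g\|_{\mathcal X}+\sqrt\eta\;\mathbb E|U|\le C\sqrt{\gamma\eta}.$$

Jensen's inequality gives $\mathbb E\|\nu\|_{\mathcal X}\le1$. Since $\gamma\ge1$, at any stopping time

$$\mathbb E\|X-\nu\|_{\mathcal X}\le\mathbb E\|U\|_{\mathcal X}+\eta\,\mathbb E\|\nu\|_{\mathcal X}+\sqrt\eta\,\mathbb E\|g'\|_{\mathcal X}\le C\sqrt{\gamma\eta}.\tag{10}$$

**Rewards.** Let $A_t$ be the event that the $j$-th target query of $\pi$ occurs at step $t$, and let $x_t$ be its location. Both are determined by $\xi_1,\dots,\xi_{t-1}$. The expected reward of this query in a genuine run is

$$\sum_t\mathbb E\big[\mathbf 1_{A_t}\big(\mu(x_t)+\langle\phi_{x_t},\tilde\nu_{t-1}\rangle\big)\big].$$

By (9), we may replace $\tilde\nu_{t-1}$ by $X_{t-1}$. The expected reward under Replace is the same expression with $\nu_{t-1}$. Applying (10) just before this query proves claim 3. ∎

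### A.3 Proof of Theorem 2

Expected rewards lie in $[-T,T]$, so we may assume $\gamma\le T^{1/3}$. Let $M=22\gamma/\eta^2$. Run Replace, and stop before the first query that would exceed the budget.

The untruncated run costs at most $\Lambda+M\lambda_m$, so truncation removes at most $M+1$ target queries. There are also at most $M$ additional target queries. Each query of either kind changes the reward by at most $\max_x|f_m(x)|$.

By (4) and Proposition 1, this baseline policy has expected regret at most

$$\mathbb E R(\pi,\Lambda)+2M+1+CT\sqrt{\gamma\eta}.$$

Take $\eta=(\gamma/T^2)^{1/5}$. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

Let $G=\gamma^{3/5}T^{4/5}$. In §6 we have $rL\asymp h^{-7/2}$, $T\sqrt q\asymp G$ and $T^2/L^3\le G$. Since $\gamma\ge h^7$,

$$T/\sqrt n\le CGh^{-4},\qquad T^2r^3\le CGh^{-21/2}.$$

By Lemmas 5 and 6, for large $T$ the policy of Lemma 5 beats every baseline policy by at least

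$$cGh^{-7/2}-LT\lambda_1.\tag{11}$$

Taking $\lambda_1=\lambda_2/2$ makes $LT\lambda_1\le1$ and proves Theorem 3.

For the second part of Corollary 4, take $\gamma=T^{1/3}$, $\alpha=T^{2/3}h^{-4}$ and $\lambda_1=\alpha q/(2T)$. A query to $f_1$ carries at most $q/(2T)$ nats, so the price is at least $\alpha$. Here $G=T$ and $LT\lambda_1=T/(2h^4)$, and (11) gives the claim.

For the first part, every policy spends at least $\alpha\gamma_\pi\lambda_m$ on outside queries. In particular, $\gamma_\pi\le T/\alpha$. Run Replace with $\eta=\sqrt{22/\alpha}$. Its additional queries cost at most $\alpha\gamma_\pi\lambda_m$, so it stays within budget without truncation. It makes at most $\alpha\gamma_\pi$ additional queries, and their rewards must also be accounted for.

To do so, use a larger value of $\eta$ when possible. We may assume $\alpha\ge T^{2/3}$, since otherwise the claimed bound exceeds $2T$ for $C\ge2$. Theorem 2 with $\gamma=T/\alpha$ already accounts for all additional queries, and bounds the increase by

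$$C(T/\alpha)^{3/5}T^{4/5}=CT\big(T^{2/3}/\alpha\big)^{3/5}.$$

**This narrows the first part of Corollary 4: under (4) alone, we prove it with exponent $3/5$ in place of $3/4$.** The exponent $3/4$ follows from the choice $\eta=\sqrt{22/\alpha}$ only when the possibly negative rewards of the additional queries are not charged, in which case the loss is $CT\sqrt{\gamma\eta}$ with $\gamma=T/\alpha$. In both cases the increase is $o(T)$ when $\alpha/T^{2/3}\to\infty$, so the critical price $T^{2/3}$ is unaffected. ∎

## B Proofs for §6

### B.1 Proof of Lemma 5

The policy descends the tree as follows.

- At each of the first $L$ forks, it queries $f_1$ a total of $T$ times and follows the sign of the sum. At later forks it takes $y=1$.
- At each gate level, it queries $f_2$ at fresh children until the answer divided by $\sqrt{1+T^2}$ exceeds $\rho$, and moves to that child.
- At the leaf, it spends the remaining budget on $f_3$.

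It stops if the budget runs out, which happens before any node runs out of children.

Each query to $f_1$ carries at most $\frac12\log(1+q/T)$ nats, even about all the variables together. Hence $\gamma_\pi\le Lq/2\le\gamma$.

Consider the descent with unlimited budget and children. Its number $N$ of queries to $f_2$ has mean $n/p$ and is independent of the value of the final leaf. That value has expectation

$$\bar f=\frac{T}{\sqrt{1+T^2}}\,\beta n\Big(\rho+\frac{e_\rho}p\Big)+rL\sqrt{\frac{2q}{\pi(1+q)}}\ \in[0,1].$$

The actual policy makes $\lfloor T-LT\lambda_1-\lambda_2N\rfloor_+$ target queries. Its expected reward is therefore at least $(k^*-LT\lambda_1-1)\bar f$. The lemma follows from $k^*\ge T/2$ and $q\le1$. ∎

### B.2 Proof of Lemma 6

**An enlarged history.** For the analysis, we *expose* the exact values of certain variables as the policy runs. Just before a query is answered, we expose, one at a time, all unexposed gate variables on which it depends. Each is standard normal and independent of the past.

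Call a gate *strong* if $u_w\ge\rho+1/\rho$, and *weak* if $u_w<\rho-1/\rho$. A branch becomes *open* when a strong gate in its block is exposed.

When the first of the two branches of a fork $v$ in the first $L$ stages opens, we immediately expose $\theta_v$. At that moment, let:

- $y_v$ be the sign of the branch that opened;
- $\bar\theta_v$ be the conditional mean of $\theta_v$ just before its exposure;
- $k_v$ be the number of target queries through $v$ already answered.

Put $\zeta_v=y_v(\theta_v-\bar\theta_v)$. Given the enlarged history, the fork variables remain jointly Gaussian, because every target answer is a linear measurement of them.

Let $N\le\bar N$ be the total number of queries to $f_2$. At most $N+Tn\le2\bar N$ gates are exposed. Let $W$ be the sum of $(u_w-\rho)_+$ over all of them.

**A likely event.** With probability at least $1-T^{-2}$, all of the following hold at the end of the run.

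- **(a)** $W\le Ne_\rho+C\sqrt{nh}$.
- **(b)** Every branch whose block has at least $b$ exposed gates that are not weak is open.
- **(c)** $|\theta_v|\le C\sqrt h$ for every fork variable on a queried leaf, and $|\zeta_v|\le C\sqrt h$ for every exposed fork.
- **(d)** $|\sum_v\zeta_v|\le Ch\sqrt n$.
- **(e)** $|\bar\theta_v|\le Cr\sqrt{hk_v}$ for every exposed fork.

In the union bounds below, we enumerate blocks and forks in the order in which they are first touched by a query or an exposure. There are at most $T^7$ of each.

For (a), we have $\mathbb E(u-\rho)_+^j\le p\,j!\,\rho^{-j}$, $\bar Np/\rho^2\le Cn$ and $Tne_\rho\le1$. Apply Bernstein's maximal inequality to the first $2\bar N$ exposures.

For (b), an exposed gate that is not weak is strong with conditional probability at least $e^{-3}$, for large $T$. A given block therefore fails with probability at most $(1-e^{-3})^b\le T^{-9.9}$.

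For (c), $\theta_v$ is standard normal when $v$ is first touched, and $\zeta_v$ is conditionally centered Gaussian with variance at most one.

For (d), note that (a) gives $W\le3n\rho$. So at most $\rho W\le27nh$ strong gates, and hence at most that many forks, are exposed. Apply the Gaussian maximal inequality to the martingale formed by the first $27nh$ terms $\zeta_v$.

For (e), suppose that $\theta_v$ is unexposed and at most $k$ target queries have passed through $v$. Its conditional variance is at least $1/(1+r^2k)$, even given all other variables. So, up to that time, its conditional mean is a martingale with conditionally Gaussian increments of total variance at most $r^2k$. Apply the maximal inequality, and take a union bound over $v$ and $k\le T$.

We now work on this event.

**Gate values.** Let $x$ be a queried leaf. Call a stage of $x$ *clean* if none of its $b$ gates is weak. By (b), the branch taken in a clean stage is open.

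Let $d(x)$ be the number of unclean stages of $x$ plus the number of open branches not on $x$. Each unclean stage contains a weak gate of $x$. Each open branch off $x$ contains an exposed strong gate off $x$. Therefore

$$\sum_{i=1}^nu_{w_i}\le n\rho+W-d(x)/\rho.\tag{12}$$

Call $x$ *good* if $d(x)<L/2$, and let $B$ be the number of target queries at leaves that are not good.

Any two good leaves $x,x'$ agree throughout the first $L$ stages. Otherwise, each of the last $L$ stages of $x'$ is either unclean or takes an open branch off $x$. This would give $d(x)+d(x')\ge L$.

**Sign values.** Let $x$ be good. Call a stage $j\le L$ *regular* if it is clean and the opposite branch $(v_j,-y_j)$ never opens. At most $d(x)$ of the first $L$ stages are irregular. For a regular stage,

$$y_j\theta_{v_j}=\zeta_{v_j}+y_j\bar\theta_{v_j}.$$

Every other term of $\sum_v\zeta_v$ comes from an irregular stage or from an open branch off $x$. There are at most $2d(x)$ such terms.

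Consider a target query counted in $k_{v_j}$, for a regular stage $j$. It cannot follow $x$ through the whole of stage $j$. If it did, the $b$ gates of that stage would have been exposed, and the branch would have opened before the query was answered. Here we use that (b) holds at all times, since its proof concerns the first $b$ exposed gates of the block that are not weak.

The query therefore leaves $x$ during stage $j$. So it is counted for only one $j$, and it is not at a good leaf. Hence $\sum_{j\text{ regular}}k_{v_j}\le B$. By (c), (d), (e) and Cauchy–Schwarz,

$$\sum_{j=1}^Ly_j\theta_{v_j}\le Ch\sqrt n+C\sqrt h\,d(x)+Cr\sqrt{LhB}.\tag{13}$$

**Total reward.** Put $A=\beta(n\rho+Ne_\rho)+C/\sqrt n$. Since $r=\beta/h^2$, we have $Cr\sqrt h\le\beta/(4\rho)$ for large $T$. For a good leaf, (a), (12) and (13) give

$$f(x)\le A+Cr^2\sqrt{LhB}.$$

For any other queried leaf, (a), (c) and (12) give

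$$f(x)\le A-\frac{\beta L}{2\rho}+CrL\sqrt h\le A-\frac{\beta L}{4\rho}.$$

There are at most $T-\lambda_2N=\lambda_2(\bar N-N)$ target queries. The reward is therefore at most

$$\lambda_2(\bar N-N)\,\beta(n\rho+Ne_\rho)+\frac{CT}{\sqrt n}+\Big(CTr^2\sqrt{LhB}-\frac{\beta L}{4\rho}B\Big).$$

The first term is a concave quadratic in $N$. By the choice of $\bar N$, it is maximized at $N=n/p$, where it equals $V$. Maximizing the last term over $B\ge0$ gives at most $CT^2r^4h\rho/\beta$, which is at most $T^2r^3$ for large $T$.

Finally, Gaussian concentration gives $\mathbb E\max|f|^2\le2$. By Cauchy–Schwarz, the complement of the likely event contributes at most $\sqrt2$ to the expected reward. This is absorbed into $CT/\sqrt n$. ∎
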